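\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pa}{\mathrm{pa}}

\title{Kinks Instead of Independence: Identifiability of Real Analytic Decoders for Dependent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear Independent Component Analysis (nICA) uses independence to tell the true hidden factors from scrambled ones, but real factors are seldom independent. Manring and Huang recently showed that independent sources with a known Laplace-like density are identifiable under real analytic mixing. We prove that independence can be dropped. If every source has a kink in its marginal density, and the sources are coupled by any copula with a positive smooth density, then one unlabeled distribution determines them up to permutation and coordinatewise maps. The marginals, the copula and the mixing function are all unknown and nonparametric. The conclusion can fail if a single source has no kink, or if copulas with only finitely many derivatives are allowed. The proof treats the smooth pieces of the density that meet at the kinks as separate environments. The same argument identifies the variables and the full graph of a latent causal model with kinked mechanisms, without interventions. It also identifies the depth and every hidden neuron of a generic invertible LeakyReLU generator with unknown analytic layers and an unknown smooth prior.
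\end{abstract}

\section{Introduction}

Representation learning starts from a model
\begin{equation}\label{eq:model}
X=f(S)+\epsilon ,
\end{equation}
in which the sources $S\in\R^k$ and the mixing function $f$ are hidden. Without restrictions, the law of $X$ does not determine the sources, even when they are independent \citep{hyvarinen1999}. \citet{manring2026} found a simple restriction that does. If $f$ is real analytic and the sources are iid with a known kinked density, such as the Laplace density, then the sources are identifiable.

That result keeps the assumption that is hardest to defend in applications. The attributes of a face are correlated, and so are the factors that move stock prices. Methods that impose independence tend to entangle such factors \citep{trauble2021}. In causal representation learning, the dependence is the very object to be learned \citep{scholkopf2021}.

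We show that kinks identify the sources without independence.
\begin{enumerate}
\item \textbf{Dependent sources (Theorem~\ref{thm:main}).} Suppose that the sources have kinked marginals and a smooth copula. Up to trivial ambiguities, they are the \emph{only} real analytic coordinates in which the data have a smooth copula. ICA asks that the copula density equal $1$, and it is enough to ask that it be positive and smooth.
\item \textbf{Causal models (Theorem~\ref{thm:causal}).} Suppose that each source is produced from its parents by a smooth random mechanism followed by a kinked activation such as ELU. Under an explicit generic condition, the observational distribution determines the causal variables and every edge of the graph, with its direction.
\item \textbf{Deep generators (Theorem~\ref{thm:deep}).} If kinked activations alternate with analytic diffeomorphisms in general position, the output distribution determines the number of layers and all hidden neurons.
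\end{enumerate}
All three rest on one rigidity statement about power series, Lemma~\ref{lem:rigid}.

\section{Related Work}

One route to identifiability uses several distributions. Their density ratios cancel the Jacobian of the unknown mixing \citep{hyvarinen2016,khemakhem2020}. Dependent causal variables can be recovered in this way from interventions \citep{kugelgen2023} or from sufficiently varied environments \citep{ng2026}. We borrow the use of ratios and, in the causal model, the removal of one sink at a time. Our ratios come from a single distribution.

A second route uses one distribution and restricts the decoder. Dependent sources can be handled when the decoder is sparse \citep{moran2022}, additive \citep{lachapelle2023}, polynomial \citep{ahuja2023}, or acts on known groups of variables \citep{morioka2024}, in each case under further conditions. With linear mixing, copula models have been used for source separation \citep{keziou2014}, and nonlinear causal models with additive Gaussian noise are identifiable up to layerwise transformations \citep{welch2024}. \citet{kivva2022} and \citet{wu2026} treat piecewise affine decoders with mixture priors, chiefly Gaussian mixtures. Theorem~\ref{thm:deep} allows nonparametric priors and layers, although it needs invertible layers of equal width. Its proof uses the observation of \citet{rolnick2020} and \citet{phuong2020} that the switching surfaces of one layer bend those of another.

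Two works are closest to ours. \citet{barin2024} allow dependent sources and any diffeomorphism. From axis-aligned jumps in the density they recover \emph{quantized} factors, that is, the grid cell in which a sample lies. \citet{manring2026} recover the factors exactly, but need independence and a known density. Both papers match the singular hyperplanes of two equivalent models, and we take this first step from them. The contrast between kinks and analytic maps is due to \citet{manring2026}. Their next step uses the fact that the log density is a known sum of one-variable functions. Under an unknown copula, the singularity along one hyperplane depends on all the coordinates, so a different argument is needed. We know of no earlier result that recovers continuous dependent factors from one distribution when the dependence and the mixing are both nonparametric and the Jacobian has no prescribed structure.

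\section{Preliminaries}

Throughout, $k\ge2$, smooth means $C^\infty$, analytic means real analytic, and a box is a product of open intervals. The vector $S$ has a density $p$ on a box $\cD$. The decoder $f$ is an analytic diffeomorphism from $\cD$ onto an analytic submanifold $\cM\subseteq\R^m$. The noise $\epsilon$ is independent of $S$ and has a known law whose characteristic function vanishes at most on a null set. The case $\epsilon=0$ is allowed.

\begin{definition}[Trivial map]
A diffeomorphism $h$ is \emph{trivial} if there is a permutation $\pi$ such that $h_{\pi(i)}(s)$ depends only on $s_i$, for every $i$.
\end{definition}

\begin{definition}[Smooth copula]
Let $F_i$ be the distribution function of $S_i$. We say that $S$ has a \emph{smooth copula} if $(F_1(S_1),\dots,F_k(S_k))$ has a positive smooth density $c$ on $(0,1)^k$.
\end{definition}

Nothing is required at the boundary of the cube. Examples are independence, the nondegenerate Gaussian and Student copulas, and the copula of any finite mixture of nondegenerate Gaussians. The proofs need only a local version.

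\begin{definition}[Smooth dependence]
$S$ has \emph{smooth dependence} on a box $B$ if
\[
P(S\in E)=\int_{\psi(E)}q(y)\,dy\qquad\text{for all Borel }E\subseteq B ,
\]
where $\psi(s)=(\psi_1(s_1),\dots,\psi_k(s_k))$, each $\psi_i$ is continuous and strictly increasing, and $q$ is positive and smooth on $\psi(B)$.
\end{definition}

A smooth copula gives smooth dependence, with $\psi_i=F_i$ and $q=c$, on every box where the $F_i$ are strictly increasing.

A function of one variable is \emph{piecewise smooth at $b$} if, near $b$, it agrees on each side with a function that is smooth across $b$. It then has a left and a right Taylor series at $b$, and it is smooth near $b$ exactly when they agree. The \emph{singular set} $\Sigma(S)$ consists of the points near which $p$ does not agree almost everywhere with a positive smooth function. It is closed, and $\Sigma(h(S))=h(\Sigma(S))$ for every diffeomorphism $h$. We write $\cC=\{s:s_1\cdots s_k=0\}$ for the union of the coordinate hyperplanes.

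We use the ring $\R[[s_1,\dots,s_k]]$ of formal power series, which has no zero divisors. A \emph{formal diffeomorphism} is a $k$-tuple of series with no constant terms and an invertible linear part. These form a group, and they act on densities by
\[
U^*p=(p\circ U)\det DU,\qquad (U\circ V)^*=V^*U^* .
\]
Restricting a series to the $j$th axis means setting $s_l=0$ for all $l\ne j$.

\section{Main Result}

We begin with the usual reduction to a map between source spaces \citep{khemakhem2020}.

\begin{lemma}\label{lem:reduce}
Suppose that $(f,S)$ and $(\tilde f,\tilde S)$ give the same law of $X$ in \eqref{eq:model}, and that both decoders have image $\cM$. Then $h=\tilde f^{-1}\circ f$ is an analytic diffeomorphism, and $h(S)$ has the law of $\tilde S$.
\end{lemma}
\begin{proof}
The characteristic functions of $f(S)$ and $\tilde f(\tilde S)$ agree wherever that of $\epsilon$ is nonzero. By continuity they agree everywhere. Now apply $\tilde f^{-1}$.
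\end{proof}

If both source densities are positive and both images are closed, the images agree automatically, since each is the support of $f(S)$. To prove identifiability we must show that $h$ is trivial.

\begin{assumption}\label{asm:kink}
There is a point $b\in\cD$ such that, for each $i$, the marginal density $\rho_i$ of $S_i$ is positive, continuous and piecewise smooth at $b_i$, but is not smooth near $b_i$.
\end{assumption}

The Laplace, asymmetric Laplace, triangular and Huber densities all qualify. The break may occur in a derivative of any order. The marginals may differ from one another and are unrestricted away from $b_i$.

\begin{theorem}\label{thm:main}
Let $S$ have a smooth copula and satisfy Assumption~\ref{asm:kink}. Let $h$ be an analytic diffeomorphism from $\cD$ onto an open subset of $\R^k$. Then $h(S)$ has a smooth copula if and only if $h$ is trivial.
\end{theorem}

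No condition is placed on the marginals of $h(S)$. So any model with an analytic decoder and a smooth copula that fits the data recovers the sources, and hence also their copula, up to permutations and reflections. If the marginals of both models are standard Laplace, then $h$ is a signed permutation.

We prove a stronger local statement.

\begin{definition}[Corner]\label{def:corner}
A point $b$ is a \emph{corner} of $S$ if $S$ has smooth dependence on a box around $b$ and, for each $i$:
\begin{enumerate}
\item $\psi_i$ is piecewise smooth at $b_i$, with positive one-sided derivatives;
\item the left and right Taylor series at $b_i$ of
\begin{equation}\label{eq:axis}
t\mapsto q\big(\psi_1(b_1),\dots,\psi_i(t),\dots,\psi_k(b_k)\big)\,\psi_i'(t)
\end{equation}
are not proportional.
\end{enumerate}
\end{definition}

Up to a constant, \eqref{eq:axis} is the density of $S$ along the $i$th axis through $b$.

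\begin{proposition}\label{prop:local}
Let $b$ be a corner of $S$, and let $h$ be an analytic diffeomorphism on $\cD$. Suppose that $h(S)$ has smooth dependence near $h(b)$, given by $(\tilde\psi,\tilde q)$. Then $h$ is trivial. Moreover, each $\tilde\psi_{\pi(i)}\circ h_{\pi(i)}\circ\psi_i^{-1}$ is smooth near $\psi_i(b_i)$, with nonzero derivative.
\end{proposition}

The idea is as follows. At a corner, $2^k$ smooth pieces of the density meet. A single map $T_i$, which moves only the coordinate $s_i$, relates every piece on one side of the $i$th hyperplane to its neighbor on the other side. Many maps transport one density to another, but only one does this for all the pairs at once while fixing the hyperplane. So the data determine $T_i$, and the invariants of $T_i$ are the functions of the other sources. We need three lemmas.

\begin{lemma}\label{lem:reg}
Let $S$ have smooth dependence on $B$. Let $E_i$ be the set of points near which $\psi_i$ is not a smooth function with positive derivative. Then
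\[
\Sigma(S)\cap B=\{s\in B: s_i\in E_i\text{ for some }i\}.
\]
If, near some $a\in B$, the density $p$ agrees on each side of $\{s_i=a_i\}$ with a positive smooth function, then $\psi_i$ is piecewise smooth at $a_i$ with positive one-sided derivatives.
\end{lemma}
\begin{proof}
If $a_i\notin E_i$ for all $i$, then $p=(q\circ\psi)\prod_i\psi_i'$ is positive and smooth near $a$. For the other claims, take a small box $J$ around $a_{-i}$ in the coordinates other than $i$. For $t$ near $a_i$,
\[
\int_{a_i}^t\!\int_J p=Q(\psi_i(t)),\qquad\text{where}\quad Q(y)=\int_{\psi_i(a_i)}^y\int_{\psi_{-i}(J)}q .
\]
The function $Q$ is smooth and $Q'>0$. So $\psi_i$ inherits from the left side its smoothness, or piecewise smoothness, and the positivity of its derivatives.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $h$ be an analytic diffeomorphism near $0$ that maps $\cC$ into $\cC$. After permuting and reflecting its components, $h_i=s_iu_i$ with $u_i$ analytic and $u_i(0)>0$.
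\end{lemma}
\begin{proof}
The product $h_1\cdots h_k$ vanishes on $\{s_i=0\}$ near $0$. By analyticity, some factor $h_{\pi(i)}$ vanishes there. Then $\nabla h_{\pi(i)}(0)$ is a nonzero multiple of the basis vector $e_i$, so $\pi$ is injective. Finally, $h_{\pi(i)}$ is divisible by $s_i$, and the quotient is nonzero at $0$.
\end{proof}

In the next lemma $A$ ranges over the subsets of $\{1,\dots,k\}$. In applications, $p_A$ is the Taylor series at $0$ of the density on the orthant where $s_j>0$ exactly for $j\in A$. These series need not converge.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $p_A$ and $\tilde p_A$ be formal series with positive constant terms. Let $h$ be a formal diffeomorphism with each $h_j$ divisible by $s_j$, and with $h^*\tilde p_A=p_A$ for all $A$. Put $r_j=p_{\{j\}}/p_\varnothing$, and suppose that
\begin{equation}\label{eq:ratio}
r_j-r_j(0)\text{ is divisible by $s_j$ and is nonzero on the $j$th axis, for every $j$.}
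\end{equation}
Fix $i$. Let $T$ and $\tilde T$ be formal diffeomorphisms that replace $s_i$ by $\tau(s_i)$ and $\tilde\tau(s_i)$, respectively, and keep the other coordinates. Suppose that
\begin{equation}\label{eq:transport}
T^*p_A=p_{A\cup\{i\}}\quad\text{and}\quad\tilde T^*\tilde p_A=\tilde p_{A\cup\{i\}}\qquad\text{whenever }i\notin A .
\end{equation}
Then $\tilde T\circ h=h\circ T$, and $h_j$ does not involve $s_i$ for any $j\ne i$.
\end{lemma}
\begin{proof}
There are three steps. We show that the ratios $r_j$ are functionally independent, that they determine $T$, and that $T$ determines the other coordinates.

\emph{Step 1.} For a set of indices $J$, let $\Delta_J$ be $\det(\partial_lr_j)_{j,l\in J}$ with the variables outside $J$ set to zero, and let $\Delta_\varnothing=1$. We show by induction that $\Delta_J\ne0$. Pick $j\in J$ and set the variables outside $J$ to zero. By \eqref{eq:ratio}, $r_j-r_j(0)=s_j^nu$ with $n\ge1$ and $u|_{s_j=0}\ne0$. Row $j$ of the matrix is $s_j^{n-1}(nu\,e_j+s_j\nabla u)$. Therefore
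\[
\big(\Delta_J/s_j^{n-1}\big)\big|_{s_j=0}=n\,u|_{s_j=0}\;\Delta_{J\setminus\{j\}}\ne0 .
\]

\emph{Step 2.} Let $\hat T=h^{-1}\circ\tilde T\circ h$ and $U=\hat T\circ T^{-1}$. For $i\notin A$ we have
\[
\hat T^*p_A=h^*\tilde T^*\tilde p_A=p_{A\cup\{i\}}=T^*p_A ,
\]
so $U^*p_A=p_A$. Taking $A=\varnothing$ and $A=\{j\}$ and dividing gives
\begin{equation}\label{eq:U}
(p_\varnothing\circ U)\det DU=p_\varnothing,\qquad r_j\circ U=r_j\quad(j\ne i).
\end{equation}
Both $T$ and $\hat T$ are the identity modulo $s_i$, because $s_i$ divides $h_i$. Hence so is $U$. If $U\ne\id$, we can write
\[
U\equiv\id+s_i^nV\pmod{s_i^{n+1}},
\]
where $n\ge1$ and $V$ is a nonzero vector of series that do not involve $s_i$. Modulo $s_i^n$ we have $p_\varnothing\circ U\equiv p_\varnothing$ and $DU\equiv I+ns_i^{n-1}Ve_i^\top$, so $\det DU\equiv1+ns_i^{n-1}V_i$. Since $p_\varnothing$ is invertible, the first equation in \eqref{eq:U} gives $V_i=0$. The coefficient of $s_i^n$ in the other equations then gives
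\[
\sum_{l\ne i}V_l\;\partial_lr_j|_{s_i=0}=0\qquad(j\ne i).
\]
By Step 1 this linear system has a nonzero determinant. So $V=0$, a contradiction. Thus $U=\id$, which says that $\tilde T\circ h=h\circ T$.

\emph{Step 3.} For $j\ne i$, the $j$th component of this identity reads $h_j=h_j\circ T$. We have $\tau'(0)=r_i(0)>0$, and $\tau\ne\id$ because $r_i$ is not constant. Write $h_j=\sum_n g_n(s_{-i})s_i^n$, and suppose that there is a least $n\ge1$ with $g_n\ne0$. The coefficient of $s_i^n$ gives $\tau'(0)^n=1$. So $\tau(t)=t+at^{d+1}+\cdots$ with $a\ne0$ and $d\ge1$. The coefficient of $s_i^{n+d}$ in $h_j\circ T-h_j$ is then $nag_n\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Translate so that $b=h(b)=0$ and $\psi(0)=\tilde\psi(0)=0$.

We first match the hyperplanes. No $\psi_i$ is smooth at $0$, since otherwise \eqref{eq:axis} would be smooth. By Lemma~\ref{lem:reg}, $\Sigma(S)=\cC$ near $0$. So on a small box around $0$, the set $\Sigma(h(S))$ is the zero set of the nonzero analytic function $G=\prod_i(h^{-1})_i$. Let $\tilde E_j$ be the sets of Lemma~\ref{lem:reg} for $h(S)$. Then $G$ vanishes on the slice $\{t_j=a\}$ of the box for every $a\in\tilde E_j$. Restricting $G$ to a line in direction $j$ on which it is not identically zero shows that $\tilde E_j$ is discrete. After shrinking the box, $\tilde E_j\subseteq\{0\}$, and so $h$ maps $\cC$ into $\cC$ near $0$.

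By Lemma~\ref{lem:cross} we may assume that $h_i=s_iu_i$ with $u_i(0)>0$. A reflection only replaces $\tilde\psi_i(t)$ by $-\tilde\psi_i(-t)$. Now $h$ preserves each orthant near $0$. Hence the density of $h(S)$, like that of $S$, agrees on each orthant with a positive smooth function. Apply Lemma~\ref{lem:reg} at a nearby point whose only zero coordinate is the $j$th. It shows that $\tilde\psi_j$ is piecewise smooth at $0$ with positive one-sided derivatives.

Next we pass to Taylor series. Let $\psi_i^-$ and $\psi_i^+$ be the left and right series of $\psi_i$. Let $\psi^A$ use $\psi_i^+$ for $i\in A$ and $\psi_i^-$ for $i\notin A$. The series of $p$ on the orthants are $p_A=(\psi^A)^*q$. Put
\[
\tau_i=(\psi_i^-)^{-1}\circ\psi_i^+ ,
\]
and let $T_i$ apply $\tau_i$ to coordinate $i$. For $i\notin A$ we have $\psi^A\circ T_i=\psi^{A\cup\{i\}}$, so $T_i^*p_A=p_{A\cup\{i\}}$. The same construction applies to $h(S)$, and the change of variables formula gives $h^*\tilde p_A=p_A$.

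The ratio $r_j=\tau_j'(s_j)\,(p_\varnothing\circ T_j)/p_\varnothing$ equals $\tau_j'(0)$ modulo $s_j$. On the $j$th axis it is the quotient of the two series of \eqref{eq:axis}, which is not constant. So \eqref{eq:ratio} holds, and Lemma~\ref{lem:rigid} applies to every $i$. For $j\ne i$, the analytic function $\partial_ih_j$ therefore has zero Taylor series at $0$. It vanishes on the whole box $\cD$, and $h$ is trivial.

Finally, Lemma~\ref{lem:rigid} gives $\tilde\tau_i\circ h_i=h_i\circ\tau_i$. This rearranges to
\[
\tilde\psi_i^+\circ h_i\circ(\psi_i^+)^{-1}=\tilde\psi_i^-\circ h_i\circ(\psi_i^-)^{-1},
\]
so the left and right series of $\tilde\psi_i\circ h_i\circ\psi_i^{-1}$ agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A trivial map only permutes and reflects the copula. For the converse, we check that $b$ is a corner with $\psi_i=F_i$ and $q=c$. Let $n\ge1$ be the first order at which the left and right series of $\log\rho_i$ differ. The two series of $F_i$ agree through order $n$. So the two series of the logarithm of \eqref{eq:axis} differ at order $n\ge1$, and those of \eqref{eq:axis} are not proportional. The vector $h(S)$ has a smooth copula and a positive density near $h(b)$, so it has smooth dependence there. Proposition~\ref{prop:local} applies.
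\end{proof}

\subsection{Causal Models}

Proposition~\ref{prop:local} covers causal systems with a smooth joint density whose variables are read out through kinked responses. When a child reacts to the kinked value of its parent, the copula is in general no longer smooth. This asymmetry reveals the direction of the edge.

\begin{definition}[Activation]
An \emph{activation} is an increasing homeomorphism $\varphi$ from $\R$ onto an open interval $I$, with $\varphi(0)=0$ and the following properties. On $(-\infty,0]$ and on $[0,\infty)$ it agrees with functions $\varphi^-$ and $\varphi^+$ that are analytic, with positive derivative, on neighborhoods of these half-lines. The germs of $\varphi^-$ and $\varphi^+$ at $0$ differ.
\end{definition}

Write $\psi=\varphi^{-1}$ and $\psi^\pm=(\varphi^\pm)^{-1}$, and define the germs
\[
\tau=\varphi^-\circ\psi^+,\qquad\sigma=\psi^+\circ\varphi^- .
\]
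We call $\varphi$ \emph{simple} if both of its slopes at $0$ equal $1$ and $\kappa=\sigma''(0)$ is nonzero. In that case we put $\mu=\sigma'''(0)$ and $\theta=\mu/\kappa-3\kappa/2$. We call $\varphi$ \emph{rigid} if the identity is the only increasing analytic diffeomorphism $\gamma$ of $I$ that fixes $0$ and commutes with $\tau$ near $0$.

The ELU, equal to $y$ for $y\ge0$ and to $e^y-1$ for $y<0$, is simple with $\theta=-1/2$. It is also rigid. Indeed, the identity $\gamma(e^z-1)=e^{\gamma(z)}-1$ extends to all of $I=(-1,\infty)$. Letting $z\downarrow-1$ shows that $\gamma$ fixes $e^{-1}-1$. So $\gamma$ fixes all the $\tau$-iterates of this point. They accumulate at $0$, and hence $\gamma=\id$.

A \emph{kinked causal model} on a directed acyclic graph $G$ draws its variables in topological order by
\[
Y_i\sim q_i(\,\cdot\mid S_{\pa(i)}),\qquad S_i=\varphi_i(Y_i).
\]
Here $\varphi_i$ is an activation with range $I_i$, and the conditional density $q_i(y\mid s_{\pa(i)})$ is positive and jointly smooth. The source box is $\cD=\prod_iI_i$. Let $\lambda_i=\log q_i$. Primes denote derivatives in $y$, and $\partial_j$ denotes the derivative in a parent $s_j$.

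\begin{assumption}\label{asm:causal}
The activations are simple and rigid. For every edge $j\to i$ and every set $C$ of children of $i$, we have at the origin
\begin{equation}\label{eq:edge}
\partial_j\lambda_i''\;\ne\;\partial_j\lambda_i'\cdot\Big(\theta_i+\lambda_i'-\tfrac12\sum_{l\in C}\partial_i\lambda_l\Big).
\end{equation}
\end{assumption}

For each edge, \eqref{eq:edge} excludes finitely many values of one third derivative.

\begin{theorem}\label{thm:causal}
Let $S$ be a kinked causal model on $G$ that satisfies Assumption~\ref{asm:causal}. Let $\tilde S$ be any kinked causal model, on any graph $\tilde G$. If $h:\cD\to\tilde\cD$ is an analytic diffeomorphism and $h(S)$ has the law of $\tilde S$, then $h$ is trivial. After the corresponding relabeling, $G\subseteq\tilde G$. The graphs are equal if every mechanism of $\tilde S$ depends on each of its parents.
\end{theorem}

The proof is in Appendix~\ref{app:causal}. As an example, let
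\[
S_i=\operatorname{ELU}\big(m_i(S_{\pa(i)})+N_i\big),
\]
with smooth $m_i$ and independent $N_i\sim\mathcal N(0,v_i)$. Condition \eqref{eq:edge} becomes
\[
\partial_jm_i(0)\ne0\qquad\text{and}\qquad\frac{m_i(0)}{v_i}+\frac12\sum_{l\in C}\frac{m_l(0)\,\partial_im_l(0)}{v_l}\ne\frac12 .
\]
The second requirement holds for zero intercepts $m_i(0)$, and for all intercepts outside finitely many hyperplanes. The variables and the graph of such a network can then be recovered through any analytic decoder.

\subsection{Model Architecture}

The hidden neurons of a generative network are strongly dependent. Since Proposition~\ref{prop:local} allows this, it can be applied one layer after another. A \emph{network of depth $L\ge1$} starts from a vector $Y^0$ with a positive smooth density on $\R^k$ and computes
\[
S^l=\varphi^l(Y^{l-1})\quad(1\le l\le L),\qquad Y^l=f^l(S^l)\quad(1\le l<L).
\]
Each $\varphi^l$ applies an activation with range $\R$ to every coordinate. Each $f^l$ is an analytic diffeomorphism of $\R^k$. We observe \eqref{eq:model} with $S=S^L$.

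The \emph{wall} of the neuron $(l,i)$ is the set $\{S^l_i=0\}$. All layers are homeomorphisms, so a wall can be viewed in the coordinates of any layer. A network is \emph{irredundant} if the walls of any two neurons meet in a set that is nowhere dense in both. Some such condition is needed, because a layer can be followed by its inverse. An \emph{analytic hyperplane} is the image of a hyperplane under an analytic diffeomorphism of $\R^k$. Two analytic hyperplanes that share a relatively open piece are equal, by the identity theorem.

\begin{assumption}[General position]\label{asm:deep}
For each $l$, the following hold in the coordinates $S^l$.
\begin{enumerate}
\item The origin lies on no wall of an earlier layer, and is a corner of $S^l$ with $\psi=(\varphi^l)^{-1}$.
\item The union of the walls of the earlier layers contains no analytic hyperplane.
\end{enumerate}
\end{assumption}

Appendix~\ref{app:generic} shows that, for networks with connected layers, this holds after an arbitrarily small change of the biases and the prior. For affine layers it is enough that every row of each inverse weight matrix has two nonzero entries.

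\begin{theorem}\label{thm:deep}
Consider a network of depth $L$ in general position and an irredundant network of depth $\tilde L$. Suppose that $h(S^L)$ has the law of $\tilde S^{\tilde L}$ for an analytic diffeomorphism $h$ of $\R^k$. Couple the networks by setting $\tilde S^{\tilde L}=h(S^L)$. Then $\tilde L=L$, and for every $l$, the vectors $\tilde S^l$ and $\tilde Y^{l-1}$ are trivial analytic transformations of $S^l$ and $Y^{l-1}$. If all activations in both networks are the same LeakyReLU, these transformations are permutations with positive scalings.
\end{theorem}
\begin{proof}
The singular set of the output of a network lies in the union of its walls. For an irredundant network the two sets are equal. Indeed, take a point on exactly one wall. By Lemma~\ref{lem:reg} it is singular in the layer of that wall, and the later layers are diffeomorphisms near it. Such points are dense in every wall.

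So the analytic hyperplane $M_j=\{h_j=0\}$ lies in the union of the walls of the first network. If it were not a coordinate hyperplane, it would meet $\cC$ in a nowhere dense subset of $M_j$. It would then lie in the closed union of the earlier walls, which is excluded. Hence $M_1,\dots,M_k$ are the $k$ coordinate hyperplanes, and $h(0)=0$.

Near $0$ we have $\Sigma(S^L)=\cC$, and therefore $\Sigma(\tilde S^{\tilde L})=\cC$. An earlier wall of the second network through $0$ would have a relatively open piece inside $\cC$, contrary to irredundancy. So $\tilde S^{\tilde L}$ has smooth dependence near $0$, with $\tilde\psi=(\tilde\varphi^{\tilde L})^{-1}$.

By Proposition~\ref{prop:local}, $h$ is trivial, and the components of $H=\tilde\psi\circ h\circ\varphi^L$ are smooth at $0$ with nonzero derivative. They are also analytic up to $0$ from each side. So $H$ is a trivial analytic diffeomorphism of $\R^k$, and $\tilde Y^{\tilde L-1}=H(Y^{L-1})$.

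The set $\Sigma(Y^{L-1})$ is empty exactly when $L=1$, and the same holds for the second network. Thus $L=1$ if and only if $\tilde L=1$. If both depths exceed $1$, repeat the argument with the shortened networks and the map $(\tilde f^{\tilde L-1})^{-1}\circ H\circ f^{L-1}$.

Now let the activations be LeakyReLU with negative-side slope $\alpha>0$, $\alpha\ne1$, and relabel so that $h_i$ depends on $s_i$. If $h_i$ is decreasing, the two branches of $H_i$ are $h_i(y)/\alpha$ and $h_i(\alpha y)$. Their slopes at $0$ differ, which is impossible. If $h_i$ is increasing, the branches are $h_i(y)$ and $h_i(\alpha y)/\alpha$. Comparing Taylor coefficients shows that $h_i=H_i$ is linear.
\end{proof}

\subsection{Assumption Tightness}

We give examples with $k=2$. Adding independent Laplace sources extends them to any $k$.

\textbf{Every source needs a kink.} Linear ICA tolerates one Gaussian source \citep{comon1994}, but Theorem~\ref{thm:main} does not. Let $S_1$ be standard Laplace and $S_2$ uniform on $(0,1)$. An analytic change of $S_2$ makes it Gaussian. Take the copula density
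\[
c(u,v)=1+\varepsilon\,a(2u-1)(2v-1),\qquad a(x)=x/(1+x^2).
\]
The density of $S$ equals $p^-$ for $s<0$ and $p^+$ for $s>0$, where
\[
p^-(s,v)=\tfrac12e^{s}\big(1+\varepsilon a(e^s-1)(2v-1)\big),\qquad
p^+(s,v)=\tfrac12e^{-s}\big(1+\varepsilon a(1-e^{-s})(2v-1)\big).
\]
For small $\varepsilon>0$ both are positive and analytic near $\R\times[0,1]$. The function $w=\frac12\log(p^-/p^+)$ satisfies $w(0,v)=0$ and $\frac12\le\partial_sw\le\frac32$. Since $p=e^{-|w|}\sqrt{p^-p^+}$, the density in the coordinates $(w,v)$ is $e^{-|w|}m(w,v)$, with $m$ positive and analytic near $\R\times[0,1]$. Therefore
\[
h=\Big(w,\ \textstyle\int_0^vm(w,t)\,dt\Big/\int_0^1m(w,t)\,dt\Big)
\]
is an analytic diffeomorphism, and $h(S)$ has independent components. It is not trivial, because $w$ depends on both $s$ and $v$.

\textbf{Finitely many derivatives are not enough.} Let $S$ have iid standard Laplace components with density $\rho$. For $N\ge2$ and small $\varepsilon>0$, define $h$ by
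\[
h^{-1}(t)=\big(t_1,\ t_2+\varepsilon a(t_1)a(t_2)\big),\qquad a(x)=x^Ne^{-x^2}.
\]
This nontrivial analytic diffeomorphism preserves the quadrants. The density of $h(S)$ is $\rho(t_1)\rho(t_2)w(t)$, where
\[
w(t)=\exp\big(-\varepsilon a(t_1)a(t_2)\operatorname{sgn}t_2\big)\,\big(1+\varepsilon a(t_1)a'(t_2)\big).
\]
Its marginal densities are $\rho$ and $\rho m$, with $m(t_2)=\int\rho(t_1)w(t)\,dt_1$. Its copula density is $w/m$ evaluated at the marginal quantiles, which are piecewise smooth. The function $w-1$ is smooth on each closed quadrant and vanishes to order $N-1$ on both axes. Likewise $m-1$ vanishes to order $N-1$ at $0$. So the copula density is positive and of class $C^{N-2}$, and $N$ is arbitrary.

\textbf{A jump alone is not enough.} Take independent sources on $(-1,1)$ whose densities are constant on each side of $0$. The Hamiltonian flow of $s_1s_2(1-s_1^2)(1-s_2^2)$ is analytic and mixes the coordinates. It preserves area and each quadrant, so it preserves the law. This explains condition 2 of Definition~\ref{def:corner}.

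\textbf{Smooth mixing is not enough.} Map independent Laplace sources to uniform ones, apply a smooth area-preserving twist in a small disc away from the kinks, and map back. This is a measure-preserving automorphism of the kind described by \citet{hyvarinen1999}.

\subsection{Limitations}

The results concern exact equality of distributions. They give no error bound and no training algorithm. The proof uses derivatives of all orders at one point, followed by analytic continuation. The second example above indicates that estimation will need quantitative bounds on the copula and the decoder. Cusps such as $\exp(-|s|^{1/2})$ are not piecewise smooth and are not covered. Assumptions~\ref{asm:causal} and~\ref{asm:deep} are sufficient, and we do not claim that they are necessary.

\section{Conclusion and Future Work}

Under analytic mixing, one kink per source can take the place of independence. The pieces of the density around a corner carry the kind of information that is usually supplied by labeled environments or interventions. This identifies sources with an unknown smooth copula, latent causal models with their graphs, and the hidden layers of invertible generators.

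It remains to find estimation rates for dependent sources, for example under a Gaussian copula. Two further questions are which copulas allow identification when only some sources have kinks, and what survives when layers are wider than the latent dimension.

\section{LLM Usage Disclosure}

This paper, including its proofs, was produced by a large language model.

\section{Reproducibility Statement}

The paper reports no experiments. Theorems~\ref{thm:main} and~\ref{thm:deep} are proved in Section 4, and Theorem~\ref{thm:causal} in Appendix~\ref{app:causal}.

\begin{thebibliography}{99}
\bibitem[Ahuja et~al.(2023)]{ahuja2023} K.~Ahuja, D.~Mahajan, Y.~Wang, and Y.~Bengio. Interventional causal representation learning. \emph{ICML}, 2023.
\bibitem[Barin-Pacela et~al.(2024)]{barin2024} V.~Barin-Pacela, K.~Ahuja, S.~Lacoste-Julien, and P.~Vincent. On the identifiability of quantized factors. \emph{CLeaR}, 2024. arXiv:2306.16334.
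\bibitem[Comon(1994)]{comon1994} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36, 1994.
\bibitem[Hyv\"arinen and Morioka(2016)]{hyvarinen2016} A.~Hyv\"arinen and H.~Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. \emph{NeurIPS}, 2016.
\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen1999} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12, 1999.
\bibitem[Keziou et~al.(2014)]{keziou2014} A.~Keziou, H.~Fenniri, A.~Ghazdali, and E.~Moreau. New blind source separation method of independent/dependent sources. \emph{Signal Processing}, 104, 2014.
\bibitem[Khemakhem et~al.(2020)]{khemakhem2020} I.~Khemakhem, D.~Kingma, R.~Monti, and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. \emph{AISTATS}, 2020.
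\bibitem[Kivva et~al.(2022)]{kivva2022} B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.
\bibitem[Lachapelle et~al.(2023)]{lachapelle2023} S.~Lachapelle, D.~Mahajan, I.~Mitliagkas, and S.~Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. \emph{NeurIPS}, 2023.
\bibitem[Manring and Huang(2026)]{manring2026} I.~Manring and K.~Huang. Kinks vs.\ smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
\bibitem[Milnor(2006)]{milnor2006} J.~Milnor. \emph{Dynamics in One Complex Variable}. Princeton University Press, third edition, 2006.
\bibitem[Moran et~al.(2022)]{moran2022} G.~Moran, D.~Sridhar, Y.~Wang, and D.~Blei. Identifiable deep generative models via sparse decoding. \emph{TMLR}, 2022.
\bibitem[Morioka and Hyv\"arinen(2024)]{morioka2024} H.~Morioka and A.~Hyv\"arinen. Causal representation learning made identifiable by grouping of observational variables. \emph{ICML}, 2024.
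\bibitem[Ng et~al.(2026)]{ng2026} I.~Ng, S.~Xie, X.~Dong, P.~Spirtes, and K.~Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.
\bibitem[Phuong and Lampert(2020)]{phuong2020} M.~Phuong and C.~Lampert. Functional vs.\ parametric equivalence of ReLU networks. \emph{ICLR}, 2020.
\bibitem[Rolnick and Kording(2020)]{rolnick2020} D.~Rolnick and K.~Kording. Reverse-engineering deep ReLU networks. \emph{ICML}, 2020.
\bibitem[Sch\"olkopf et~al.(2021)]{scholkopf2021} B.~Sch\"olkopf, F.~Locatello, S.~Bauer, N.~R. Ke, N.~Kalchbrenner, A.~Goyal, and Y.~Bengio. Toward causal representation learning. \emph{Proceedings of the IEEE}, 109, 2021.
\bibitem[Tr\"auble et~al.(2021)]{trauble2021} F.~Tr\"auble et~al. On disentangled representations learned from correlated data. \emph{ICML}, 2021.
\bibitem[von K\"ugelgen et~al.(2023)]{kugelgen2023} J.~von K\"ugelgen et~al. Nonparametric identifiability of causal representations from unknown interventions. \emph{NeurIPS}, 2023.
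\bibitem[Welch et~al.(2024)]{welch2024} R.~Welch, J.~Zhang, and C.~Uhler. Identifiability guarantees for causal disentanglement from purely observational data. \emph{NeurIPS}, 2024.
\bibitem[Wu(2026)]{wu2026} P.~Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:causal}}\label{app:causal}

We use induction on $k$. For one variable there is nothing to prove. We build a quantity that is preserved by $h$ and detects sinks, and then remove a common sink with Lemma~\ref{lem:rigid}.

\textbf{Step 1: an invariant.} The density of $S$ is
\[
p(s)=\prod_iq_i\big(\psi_i(s_i)\mid s_{\pa(i)}\big)\,\psi_i'(s_i).
\]
At a point whose only zero coordinate is $s_i$, the derivative $\partial_i\log p$ jumps by $\kappa_i\ne0$. So $\Sigma(S)=\cC\cap\cD$, while $\Sigma(\tilde S)\subseteq\cC$. Kinked causal models are closed under permutations and reflections. By Lemma~\ref{lem:cross} we may assume that $h_i=s_iu_i$ with $u_i(0)>0$. The Taylor series on the orthants then satisfy $h^*\tilde p_A=p_A$. Put
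\[
t_l=\log r_l=\log(p_{\{l\}}/p_\varnothing),
\]
and define $\tilde t_l$ in the same way. Then $t_l=\tilde t_l\circ h$.

For the computations we use the formal coordinates $y_l=\psi_l^-(s_l)$, and regard each $\lambda_l$ as a series in $y_l$ and $y_{\pa(l)}$. The numbers in \eqref{eq:edge} do not change, because each involves at most one derivative in a parent and $(\psi_l^-)'(0)=1$. In these coordinates,
\[
\log p_\varnothing=\sum_l\lambda_l,\qquad
t_l=\lambda_l(\sigma_l(y_l),y_{\pa(l)})-\lambda_l(y_l,y_{\pa(l)})+\log\sigma_l'(y_l).
\]
Inserting $\sigma_l(y)=y+\kappa_ly^2/2+\mu_ly^3/6+\cdots$ gives
\begin{align}
t_l&=\log\sigma_l'(y_l)+\frac{\kappa_l}2\lambda_l'\,y_l^2+\Big(\frac{\mu_l}6\lambda_l'+\frac{\kappa_l}2\lambda_l''\Big)y_l^3+O(y_l^4),\label{eq:t}\\
\partial_lt_l&=\kappa_l+\big(\mu_l-\kappa_l^2+\kappa_l\lambda_l'\big)y_l+O(y_l^2).\label{eq:dt}
\end{align}
Here $\lambda_l'$ and $\lambda_l''$ are evaluated at $y_l=0$ and are series in the parents. So $t_l$ is divisible by $y_l$ and has linear part $\kappa_ly_l$. In particular \eqref{eq:ratio} holds, and $(t_1,\dots,t_k)$ is a formal coordinate system.

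The same expansions hold for the second model. Indeed, $\tilde t_l(0)=0$ forces $\tilde\sigma_l'(0)=1$, and $\tilde\kappa_l\ne0$ because $\tilde t_l$ has a nonzero linear part.

For a formal vector field $\xi=\sum_l\xi_l\partial_l$, let
\[
\operatorname{div}\xi=\sum_l\partial_l\xi_l+\xi(\log p_\varnothing).
\]
This is the divergence with respect to the volume form with density $p_\varnothing$, so it does not depend on the coordinates. Define
\[
\beta_j=\operatorname{div}(\partial/\partial t_j).
\]
The map $h$ matches the two volume forms and the two coordinate systems $t$ and $\tilde t$. Hence $\beta_j=\tilde\beta_j\circ h$. In particular, $\beta_j$ is constant on $\{s_j=0\}$ if $\tilde\beta_j$ is.

\textbf{Step 2: at a sink the invariant is constant.} Let $j$ be a sink of either model. No $t_l$ with $l\ne j$ involves $y_j$, so $\partial/\partial t_j=(\partial_jt_j)^{-1}\partial_j$. Also $\partial_j\log p_\varnothing=\lambda_j'$. On $\{y_j=0\}$, equation \eqref{eq:dt} gives
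\[
\beta_j=\frac{\lambda_j'}{\kappa_j}-\frac{\mu_j-\kappa_j^2+\kappa_j\lambda_j'}{\kappa_j^2}=1-\frac{\mu_j}{\kappa_j^2}.
\]
Up to normalization, this constant is the classical fixed point index of the germ $\sigma_j$ \citep[\S12]{milnor2006}.

\textbf{Step 3: at other vertices of $G$ it is not.} Suppose that $j$ has a child in $G$. Fix a topological order and let $i$ be the last child of $j$. We compute $\beta_j$ on the $i$th axis, which lies in $\{y_j=0\}$.

Let $\eta=(\partial_jt_j)\,\partial/\partial t_j$. Solve the equations $\eta t_j=\partial_jt_j$ and $\eta t_l=0$ for $l\ne j$ in topological order. This gives $\eta_l=0$ for $l$ before $j$, then $\eta_j=1$, and
\[
\eta_l=-\frac1{\partial_lt_l}\sum_{a\in\pa(l)}\eta_a\,\partial_at_l\qquad(l\ne j).
\]
By \eqref{eq:t}, $y_l^2$ divides $\eta_l$ for $l\ne j$. On the $i$th axis we therefore have $\eta_l=\partial_l\eta_l=0$ for $l\notin\{i,j\}$, and $\eta_i=-\partial_jt_i/\partial_it_i$. Since $t_j$ does not involve $y_i$, on this axis $\partial_jt_j=\kappa_j$ and $\eta(\partial_jt_j)$ is constant. Hence, on the axis,
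\begin{equation}\label{eq:beta}
\kappa_j\beta_j=\text{const}+\partial_i\eta_i+\eta_i\,\partial_i\log p_\varnothing+\partial_j\log p_\varnothing .
\end{equation}
Write $P=\partial_j\lambda_i'$, $Q=\partial_j\lambda_i''$ and $a=\lambda_i'$, all at the origin, and put $y=y_i$. Equations \eqref{eq:t} and \eqref{eq:dt} give
\[
\eta_i=-\frac{\frac{\kappa_i}2Py^2+\big(\frac{\mu_i}6P+\frac{\kappa_i}2Q\big)y^3+O(y^4)}{\kappa_i+(\mu_i-\kappa_i^2+\kappa_ia)y+O(y^2)}
=-\frac P2y^2+\Big(-\frac Q2+P\Big(\frac{\theta_i}3+\frac a2\Big)\Big)y^3+O(y^4).
\]
Let $R$ be the sum of $\partial_i\lambda_l(0)$ over the children $l$ of $i$. Then $\partial_i\log p_\varnothing=a+R+O(y)$. Only $j$ and its children contribute to $\partial_j\log p_\varnothing$. By the choice of $i$, only $\lambda_i$ among them involves $y_i$. So
\[
\partial_j\log p_\varnothing=\text{const}+Py+\tfrac12Qy^2+O(y^3).
\]
The coefficient of $y^2$ in \eqref{eq:beta} is therefore
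\[
-\frac{3Q}2+P\Big(\theta_i+\frac{3a}2\Big)-\frac P2(a+R)+\frac Q2
=-Q+P\Big(\theta_i+a-\frac R2\Big).
\]
It is nonzero by \eqref{eq:edge}. Steps 1--3 show that every sink of $\tilde G$ is a sink of $G$.

\textbf{Step 4: removing a sink.} Return to the coordinates $s$, and let $j$ be a sink of $\tilde G$, hence of both graphs. In each model the variable $s_j$ appears in only one factor of the density. So \eqref{eq:transport} holds for the index $j$, with $\tau_j$ and $\tilde\tau_j$. By Lemma~\ref{lem:rigid} and analyticity, the components $h_{-j}$ depend only on $v=s_{-j}$, and near the origin
\begin{equation}\label{eq:conj}
h_j(\tau_j(s_j),v)=\tilde\tau_j(h_j(s_j,v)).
\end{equation}

The map $h_{-j}$ is a surjective local diffeomorphism between the boxes in the remaining variables. The preimage under $h$ of a coordinate line $\tilde I_j\times\{w\}$ is connected and equals $I_j\times h_{-j}^{-1}(w)$. So the discrete set $h_{-j}^{-1}(w)$ is a single point. It follows that $h_{-j}$ is a diffeomorphism, and that each $h_j(\cdot,v)$ is an increasing analytic diffeomorphism from $I_j$ onto $\tilde I_j$.

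For small $v$, the map $h_j(\cdot,0)^{-1}\circ h_j(\cdot,v)$ fixes $0$, and by \eqref{eq:conj} it commutes with $\tau_j$ near $0$. Since $\varphi_j$ is rigid, this map is the identity. So $h_j$ does not depend on $v$ for small $v$, and by analyticity it does not depend on $v$ at all.

The vectors $S_{-j}$ and $\tilde S_{-j}$ are kinked causal models on the graphs with $j$ deleted. Assumption~\ref{asm:causal} still holds, because it covers every set of children. By induction, $h_{-j}$ is trivial and the claims about the graphs hold away from $j$. The permutation is the identity, since $h_i=s_iu_i$. Thus $h$ is trivial.

Finally, $h$ matches the conditional laws of $S_j$ and $\tilde S_j$ given the other variables. So $q_j$ and $\tilde q_j$ depend on the same variables. By \eqref{eq:edge}, $q_j$ depends on every parent of $j$ in $G$. These parents are therefore exactly the parents in $\tilde G$ on which $\tilde q_j$ depends. \qed

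\section{Networks in General Position}\label{app:generic}

For $l<L$ let $g^l=(f^l)^{-1}$, so that $S^l=g^l(Y^l)$. Call the neuron $(l,i)$ \emph{connected} if there are a point $y$ and indices $j\ne j'$ with
\[
g^l_i(y)=0,\qquad y_j=0,\qquad\partial_jg^l_i(y)\ne0,\qquad\partial_{j'}g^l_i(y)\ne0 .
\]
This says that its wall crosses a wall of the next layer obliquely. If $g^l_i$ is affine, it says that at least two of its weights are nonzero.

\begin{proposition}
Suppose that all neurons with $l<L$ are connected. There are arbitrarily small vectors $c^l,\varepsilon\in\R^k$ with the following property. If each $g^l$ is replaced by $g^l-c^l$, and the density of $Y^0$ is multiplied by $\exp(\sum_i\varepsilon_i\tanh y_i)$ and normalized, then the network is irredundant and satisfies Assumption~\ref{asm:deep}.
\end{proposition}
\begin{proof}
We choose the numbers $c^l_i$ one at a time, from layer $L-1$ down to layer $1$. Seen from the later layers, each choice leaves the previously fixed walls in place. The candidates $W(c)=\{g^l_i=c\}$ for the new wall are pairwise disjoint. Every wall is closed and homeomorphic to $\R^{k-1}$. By invariance of domain, a subset of two such sets that is open in one is open in the other. We impose four requirements on $c$.

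(i) \emph{$W(c)$ avoids the origins of the later layers.} This excludes finitely many values.

(ii) \emph{$W(c)$ shares no open piece with a fixed wall.} A wall contains only countably many disjoint nonempty open sets, so this excludes countably many values.

(iii) \emph{In the coordinates $S^{l'}$ of any layer $l'>l$, no analytic hyperplane shares open pieces with both $W(c)$ and a fixed wall.} Distinct analytic hyperplanes share disjoint open pieces with a given wall, so only countably many of them are relevant. Each excludes countably many values of $c$.

(iv) \emph{$W(c)$ is not a smooth hypersurface in the coordinates $S^{l'}$, for any $l'>l$.} Take $y,j,j'$ from the definition of a connected neuron. Near $y$, the restriction of $g^l_i$ to $\{y_j=0\}$ is an open map. By (ii) for the fixed walls, the points of $\{y_j=0\}$ on no other wall of a later layer form a dense open subset. So there are open intervals of values $c$, arbitrarily close to $0$, for which $W(c)$ passes through such a point near $y$. Around that point, $W(c)$ is an analytic graph $y_{j'}=w(y_j,\dots)$ with $\partial_jw\ne0$. In the coordinates $S^{l+1}$, up to analytic changes of the coordinates other than $j$, it is the graph of $w(\psi_j(s_j),\dots)$, where $\psi_j=(\varphi^{l+1}_j)^{-1}$. This function is Lipschitz and not smooth, so its graph is not a smooth hypersurface. All later maps are diffeomorphisms near the point.

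The four requirements can thus be met with $c$ arbitrarily small. By (ii) the network is irredundant.

Suppose that, in the coordinates of some layer, an analytic hyperplane $M$ lies in the union of the earlier walls. By (iii), all of these walls except at most one meet $M$ in nowhere dense sets. So $M$ lies in a single wall $W$. It is open and closed in $W$, so $M=W$, which contradicts (iv). This proves part 2 of Assumption~\ref{asm:deep}.

For part 1, fix $l$. By (i), the density $q$ of $Y^{l-1}$ is positive and smooth near $0$. Let $\psi_i=(\varphi^l_i)^{-1}$. If the two slopes of $\psi_i$ at $0$ agree, then the two series of \eqref{eq:axis} are not proportional, by the argument in the proof of Theorem~\ref{thm:main} with $\psi_i'$ in place of $\rho_i$. If the slopes differ, the logarithmic derivative of \eqref{eq:axis} jumps by
\[
\big((\psi_i^+)'(0)-(\psi_i^-)'(0)\big)\,\partial_i\log q(0)+\text{a constant that depends only on }\psi_i .
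\]
Tilting the prior changes $\nabla\log q(0)$ by an invertible linear function of $\varepsilon$. So all these jumps are nonzero when $\varepsilon$ lies outside finitely many hyperplanes.
\end{proof}

\end{document}
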